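\documentclass[10pt,letterpaper]{article}
\usepackage[textwidth=5.5in,textheight=9in,centering]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\title{Connectedness in Large Panels:\\ Heavy Tails, Attribution and the Dimension Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A connectedness network can have a well-defined population value and still be impossible to measure. We determine how many markets $K$ can be monitored with $T$ observations, for every rule that credits a source with the $r$th power of its absolute responses. The model is a stable vector autoregression with unknown dense coefficients, well-conditioned scatter and Gaussian scale-mixture innovations that need not have a mean. For $r<2$, a recipient's external share is uniformly consistently estimable if and only if $K=o((T\log T)^{r/2})$, whatever the tails. Far beyond this boundary, networks that are almost entirely own-driven cannot be distinguished from networks that are almost entirely externally driven. Cumulative-deviation accounting ($r=1$) is therefore limited to $o(\sqrt{T\log T})$ markets. For the Diebold--Yilmaz account ($r=2$), the exact condition is $K\le T^{1+o(1)}$ with Gaussian innovations and $K=o(T^2)$ with every other scale mixture. For $r>2$, the latter condition becomes $\log K=o(T)$. Common heavy tails thus square the size of the largest measurable variance network, even when they destroy the covariance matrix, and leave the cumulative boundary unchanged.
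\end{abstract}

\section{Introduction}
Supervisors read connectedness tables to learn whether a market's stress originates at home or elsewhere \citep{diebold2014}. \citet{zhu2026} show that the answer depends on the accounting rule. Squared responses can describe a market as own-driven while absolute responses describe it as externally driven. They also show that sample covariance shares can remain random under heavy tails, and they construct a moment-free target, rank-amplitude connectedness (RAC). Their recovery theory holds the number of markets fixed, whereas their applications fit up to 96 series on windows of 250 observations. How large can a panel be before its diagnosis ceases to be recoverable? Does the answer depend on the accounting rule, or on the tails?

Consider a supervisor who keeps adding institutions to a dashboard. Each estimated link carries an error of order $T^{-1/2}$. Over $K$ links, absolute errors add up to about $K/\sqrt T$ and squared errors to about $K/T$. When $K$ lies well between $\sqrt T$ and $T$, noise has the same signature as a true attribution reversal: a large external share in one account and a small one in the other. One might hope that shrinkage or bias correction removes the ambiguity. We prove that, without further structure, the best possible method extends the range of the cumulative account by exactly the factor $\sqrt{\log T}$.

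Now consider a panel with many more markets than dates. Its autoregression cannot be fitted by least squares. If the markets share a random volatility, however, the cross-section shows which dates were calm and which were not. Comparing larger and smaller shocks that follow a calm spell isolates the response to one innovation without a regression. This comparison is available under every multivariate Student law. It is unavailable under the Gaussian law.

Theorem~\ref{thm-main} turns these observations into a necessary and sufficient condition on $K$ for every response power $r>0$ and every scale mixture with a fractional moment. Theorem~\ref{thm-reversal} shows that for $r<2$ the failure far beyond the boundary is complete, and that it extends to total connectedness.

Large connectedness networks are usually estimated under sparsity or factor structure \citep{demirer2018,barigozzi2024}. Power sums of covariance entries have also been studied under sparsity \citep{fan2015}. The reversals of \citet{zhu2026} are largely driven by many small sources, so we allow dense systems. We know of no earlier necessary and sufficient dimension condition for these shares.

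Each polynomial rate has a precedent in a static model. Polynomial approximation gives the logarithmic gain for nonsmooth functionals of Gaussian means \citep{lepski1999,cai2011,collier2020}, and \citet{kania2025} study the related testing problem. In regression, explained variance is estimable up to dimension $o(T^2)$ with known design covariance \citep{dicker2014}. With unknown Gaussian design covariance, the limit falls to $T^{1+o(1)}$ \citep{verzelen2018,kong2018}. Our Gaussian boundary for $r\ge2$ is the dynamic counterpart of that result, and we borrow from \citet{kong2018} the unbiased estimation of a polynomial in place of an inverse. Here the responses are nonlinear functions of unknown dynamics, and the observations are dependent and may have no mean. The main work is to show that these features cost not even a logarithm for $r<2$, and that any common random scale removes the Gaussian obstruction for $r\ge2$. Our weights are related to self-weighted autoregression \citep{ling2005}, and our contrast to identification through heteroskedasticity \citep{rigobon2003}.

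Section~\ref{sec-boundary} states the boundary. Section~\ref{sec-estimation} presents the three results that attain it. All proofs are in the Electronic Companion.

\section{Population networks and the dimension boundary}\label{sec-boundary}
We work in a model where covariance and rank scatter define the same shares whenever both exist. Differences between accounts then come from attribution alone.

\subsection{The population allocation}
We observe $y_1,\ldots,y_T\in\mathbb R^K$ from the stationary system
\[
y_t=\sum_{l=1}^pA_ly_{t-l}+\varepsilon_t=\sum_{k\ge0}\Phi_k\varepsilon_{t-k},
\qquad \varepsilon_t=R_t\Omega^{1/2}Z_t .
\]
The $Z_t$ are iid $N(0,I_K)$. The unobserved radii $R_t>0$ are iid with law $G$ and independent of the $Z_t$. We assume only that $ER_t^\delta<\infty$ for some $\delta\in(0,1]$. Innovations are Gaussian when $G$ is a point mass. The nondegenerate case includes Student laws with any degrees of freedom.

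Fix $p,H\ge1$ and $0<a<1<M$. Write $A=(A_1,\ldots,A_p)$ and let $\|\cdot\|$ denote the Euclidean or operator norm. The parameter class is
\[
\mathcal P_K=\{(A,\Omega):\ M^{-1}I\preceq\Omega\preceq MI,\ \ \|\Phi_h\|\le Ma^h\text{ for all }h\ge0\}.
\]
Following \citet{pesaran1998} and \citet{zhu2026}, define responses and external shares by
\[
x_{ijh}=\frac{(\Phi_h\Omega)_{ij}}{\sqrt{\Omega_{jj}}},\qquad
F_{r,i}=\frac{\sum_{j\ne i}\sum_{h=0}^{H-1}|x_{ijh}|^r}{\sum_{j}\sum_{h=0}^{H-1}|x_{ijh}|^r}.
\]
Total connectedness is $\bar F_r=K^{-1}\sum_iF_{r,i}$. Rank scatter is proportional to $\Omega$, and so is covariance when it exists \citep[Theorem~EC.1]{zhu2026}. Hence $F_{1,i}$ is the RAC external share. The share $F_{2,i}$ is the Diebold--Yilmaz external share when variances are finite, and its rank-scatter extension otherwise.

\subsection{Necessary and sufficient panel sizes}
The class is invariant under relabeling, so it suffices to treat recipient 1. Its minimax error is
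\[
\mathcal R_r=\inf_{\widehat F}\ \sup_{\mathcal P_K}E|\widehat F-F_{r,1}|,
\]
where the infimum covers all estimators, including those that know $G$.

\begin{theorem}[The dimension boundary]\label{thm-main}
Fix $r>0$ and $G$, and let $K=K_T\to\infty$ as $T\to\infty$. Then $\mathcal R_r\to0$ if and only if the corresponding condition in Table~\ref{tbl-main} holds. Under that condition, one sequence of estimators that does not depend on $G$ is uniformly consistent on $\mathcal P_K$ for each $G$ in the corresponding column.
\end{theorem}

\begin{table}[ht]\centering\small
\caption{Panel sizes at which an external share can be recovered.}\label{tbl-main}
\begin{tabular}{lll}\toprule
Response power & Gaussian innovations & Any other scale mixture\\\midrule
$0<r<2$ & $K=o((T\log T)^{r/2})$ & $K=o((T\log T)^{r/2})$\\
$r=2$ & $K\le T^{1+o(1)}$ & $K=o(T^2)$\\
$r>2$ & $K\le T^{1+o(1)}$ & $\log K=o(T)$\\\bottomrule
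\end{tabular}
\par\smallskip\footnotesize\textit{Notes.} $K\le T^{1+o(1)}$ means $\limsup\log K/\log T\le1$.
\end{table}

As $r$ increases to two, the exponent of the boundary increases to one. At $r=2$ it jumps to two, unless innovations are exactly Gaussian. In the first row and the last column, the boundary would be the same if the dynamics and all radii were revealed. Unknown dynamics reduce the measurable panel size only in Gaussian systems with $r\ge2$.

\subsection{Source dominance beyond the boundary}
A failure of consistency could mean a small persistent error. For $r<2$, the own/external diagnosis itself is lost.

\begin{theorem}[Undetectable attribution reversals]\label{thm-reversal}
Fix $0<r<2$, $G$ and $\eta\in(0,1/2)$, and suppose $K/(T\log T)^{r/2}\to\infty$. There are two priors on $\mathcal P_K$, both with $A=0$, with the following properties.
\begin{enumerate}
\item The total variation distance between the two laws of the data tends to zero, even if the radii are observed.
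\item Under both priors, $F_{2,1}\to0$ in probability.
\item With probability tending to one, $F_{r,1}<\eta$ under the first prior and $F_{r,1}>1-\eta$ under the second.
\end{enumerate}
Consequently $\mathcal R_r\to1/2$, the error of always reporting 50\%. If $K$ grows at most polynomially in $T$, the same conclusions hold for $\bar F_r$ and $\bar F_2$. Among such sequences $K\to\infty$, $\bar F_r$ is uniformly consistently estimable if and only if $K=o((T\log T)^{r/2})$.
\end{theorem}

For $r=1$, the second prior has the reversal $F_{1,1}>1/2>F_{2,1}$ and the first does not. When $K/\sqrt{T\log T}\to\infty$, no test separates them better than a coin toss. When this ratio tends to zero, Theorem~\ref{thm-main} detects every reversal with a fixed margin.

\section{Estimation and recovery of external shares}\label{sec-estimation}
The estimators do not try to recover individual links accurately. They form nearly unbiased estimates of the matrices $\Phi_h\Omega$, up to a common scalar, and then remove the noise from the power sums.

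Below, $c$ and $C$ are positive constants that do not depend on $T$, $K$ or the point of $\mathcal P_K$. Limits are uniform over $\mathcal P_K$, and $O(\cdot)$ for a matrix refers to its operator norm. Put
\[
N=\lceil\log^2(TK)\rceil,\qquad s_t=\|y_t\|^2/K,\qquad U_t=\sum_{k=0}^Na^ks_{t-k}.
\]
The index $U_t$ measures recent market-wide stress. A \emph{weight} is $g_t=\exp(-Q_t)$, where $Q_t$ is a fixed quadratic form in $(y_t,\ldots,y_{t-N})$ with $cU_t\le Q_t\le CU_t$.

\subsection{Regression without tail moments}
A weight that depends on the outcome usually biases a regression. Here each direction accounts for only a fraction of order $1/K$ of the stress index, and the bias is correspondingly small.

A \emph{pilot} is a pair $(A^\circ,\Omega^\circ)$ with $\|A^\circ\|\le C$ and $cI\preceq\Omega^\circ\preceq CI$. Its error is
\[
\err(A^\circ,\Omega^\circ)=\|A^\circ-A\|+\min_{\gamma\ge0}\|\Omega^\circ-\gamma\Omega\|.
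\]
Write $Y_t=(y_t',\ldots,y_{t-p+1}')'$ and use the weight with
\[
Q_t=K^{-1}(y_t-A^\circ Y_{t-1})'(\Omega^\circ)^{-1}(y_t-A^\circ Y_{t-1})+\sum_{k=1}^Na^ks_{t-k}.
\]
Set $\Gamma=E[g_tY_{t-1}Y_{t-1}']$, $\Delta=E[g_ty_tY_{t-1}']$ and $\Lambda=E[g_ty_ty_t']$. Weighted regression targets
\[
A^+=\Delta\Gamma^{-1},\qquad \Omega^+=\Lambda-\Delta\Gamma^{-1}\Delta'.
\]

\begin{proposition}[Weighting bias contracts with dimension]\label{prop-contract}
For large $K$, $(A^+,\Omega^+)$ is a pilot and
\[
\err(A^+,\Omega^+)\le CK^{-1}\err(A^\circ,\Omega^\circ).
\]
\end{proposition}

\subsection{Responses without inversion}
The inverse $\Gamma^{-1}$ is the obstacle when $K$ greatly exceeds $T$. To avoid it, fix $\beta\ge1$ and define, for $j=1,2$,
\[
g_t^{(j)}=\exp\Big(-jU_t-\beta\sum_{k=H+1}^Na^ks_{t-k}\Big).
\]
For large $\beta$, both weights favor a calm spell before date $t-H$. The first tolerates a larger shock at that date. Their contrast is
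\[
D_h=\frac{E[g^{(1)}_ty_{t-H+h}y_{t-H}']}{Eg^{(1)}_t}-\frac{E[g^{(2)}_ty_{t-H+h}y_{t-H}']}{Eg^{(2)}_t},\qquad 0\le h<H.
\]

\begin{proposition}[Calm-spell contrast]\label{prop-contrast}
Let $G$ be nondegenerate. There are $\gamma_G>0$ and a function $e_G(\beta)$ tending to zero as $\beta\to\infty$ such that, for each fixed $\beta$,
\[
\max_{h<H}\|D_h-\gamma\Phi_h\Omega\|\le e_G(\beta)+o(1).
\]
The scalar $\gamma\in[\gamma_G,C]$ depends on neither $h$ nor $\beta$.
\end{proposition}

\subsection{From noisy responses to shares}
Call $B=(B_0,\ldots,B_{H-1})$ \emph{regular} if $\|B_h\|\le C$ and $(B_0)_{jj}\ge c$. Let $F_r(B)$ be the external share of recipient 1 computed from the responses $(B_h)_{1j}/\sqrt{(B_0)_{jj}}$. It is unchanged by a common positive factor, and it equals $F_{r,1}$ when $B_h=\gamma\Phi_h\Omega$. For a random matrix $X$, put
\[
\var(X)=\sup_{\|u\|=\|v\|=1}\Var(u'Xv).
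\]

\begin{proposition}[Recovery of shares from second moments]\label{prop-shares}
Let $K\le T^2$. Suppose we observe $2N$ independent copies of $(X_0,\ldots,X_{H-1})$, with regular mean $B$ and $\var(X_h)\le N\tau^2$. Then $F_r(B)$ is uniformly consistently estimable in each of these cases:
\begin{enumerate}
\item $r<2$, $\tau^2=C/T$ and $K=o((T\log T)^{r/2})$;
\item $r=2$, $\tau^2\log T\to0$ and $K\tau^4\to0$;
\item $r>2$ and $\tau^2\log T\to0$.
\end{enumerate}
\end{proposition}

The noise may be non-Gaussian and dependent across sources, with unknown covariance. The proposition therefore applies to products of estimated matrices.

\section{Conclusion}
Choosing an attribution rule also determines how large a network can be measured. Cumulative deviation supports $o(\sqrt{T\log T})$ markets. Response energy supports about $T$ markets under Gaussian shocks and $o(T^2)$ once shocks share a random scale.

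The impossibility results hold in every model that contains ours. The recovery results use stationarity, a common radius and bounded scatter eigenvalues, which exclude pervasive factors. For $r\ge2$ we have not determined the boundary for total connectedness, although the conditions of Table~\ref{tbl-main} suffice. The results are asymptotic and concern the worst case, and the estimators have not been tuned for practice. At $T=250$, $\sqrt{T\log T}$ is about 37. This does not show that any reported reversal is spurious. It indicates that cumulative-deviation findings in much larger panels need support from structural assumptions.

\begin{thebibliography}{99}\small
\bibitem[Barigozzi et~al.(2024)]{barigozzi2024} Barigozzi M, Cho H, Owens D (2024) FNETS: Factor-adjusted network estimation and forecasting for high-dimensional time series. \emph{J. Bus. Econom. Statist.} 42:890--902.
\bibitem[Cai and Low(2011)]{cai2011} Cai TT, Low MG (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39:1012--1041.
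\bibitem[Collier et~al.(2020)]{collier2020} Collier O, Comminges L, Tsybakov AB (2020) On estimation of nonsmooth functionals of sparse normal means. \emph{Bernoulli} 26:1989--2020.
\bibitem[Demirer et~al.(2018)]{demirer2018} Demirer M, Diebold FX, Liu L, Yilmaz K (2018) Estimating global bank network connectedness. \emph{J. Appl. Econometrics} 33:1--15.
\bibitem[DeVore and Lorentz(1993)]{devore1993} DeVore RA, Lorentz GG (1993) \emph{Constructive Approximation}. Springer.
\bibitem[Dicker(2014)]{dicker2014} Dicker LH (2014) Variance estimation in high-dimensional linear models. \emph{Biometrika} 101:269--284.
\bibitem[Diebold and Yilmaz(2014)]{diebold2014} Diebold FX, Yilmaz K (2014) On the network topology of variance decompositions. \emph{J. Econometrics} 182:119--134.
\bibitem[Fan et~al.(2015)]{fan2015} Fan J, Rigollet P, Wang W (2015) Estimation of functionals of sparse covariance matrices. \emph{Ann. Statist.} 43:2706--2737.
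\bibitem[Feller(1971)]{feller1971} Feller W (1971) \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\bibitem[Kania et~al.(2025)]{kania2025} Kania L, Manole T, Wasserman L, Balakrishnan S (2025) Testing imprecise hypotheses. arXiv:2510.20717.
\bibitem[Kong and Valiant(2018)]{kong2018} Kong W, Valiant G (2018) Estimating learnability in the sublinear data regime. arXiv:1805.01626.
\bibitem[Lepski et~al.(1999)]{lepski1999} Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113:221--253.
\bibitem[Ling(2005)]{ling2005} Ling S (2005) Self-weighted least absolute deviation estimation for infinite variance autoregressive models. \emph{J. Roy. Statist. Soc. B} 67:381--393.
\bibitem[Pesaran and Shin(1998)]{pesaran1998} Pesaran MH, Shin Y (1998) Generalized impulse response analysis in linear multivariate models. \emph{Econom. Lett.} 58:17--29.
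\bibitem[Polyanskiy and Wu(2020)]{polyanskiy2020} Polyanskiy Y, Wu Y (2020) Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Statist. Learn.} 2:1--24.
\bibitem[Rigobon(2003)]{rigobon2003} Rigobon R (2003) Identification through heteroskedasticity. \emph{Rev. Econom. Statist.} 85:777--792.
\bibitem[Vershynin(2018)]{vershynin2018} Vershynin R (2018) \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Verzelen and Gassiat(2018)]{verzelen2018} Verzelen N, Gassiat E (2018) Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24:3683--3710.
\bibitem[Wu and Yang(2016)]{wu2016} Wu Y, Yang P (2016) Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62:3702--3720.
\bibitem[Zhu et~al.(2026)]{zhu2026} Zhu Y, Shao J, Li D, Liu D, Hu X (2026) Financial connectedness: Heavy tails and response attribution. arXiv:2611.11350.
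\end{thebibliography}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{EC.\arabic{section}}
\renewcommand{\theequation}{EC.\arabic{equation}}
\renewcommand{\thelemma}{EC.\arabic{lemma}}
\begin{center}\Large\bfseries Electronic Companion\end{center}

Section~\ref{ec-weights} studies the weighted moments. Section~\ref{ec-upper} proves sufficiency in Theorem~\ref{thm-main}. Section~\ref{ec-lower} proves necessity and Theorem~\ref{thm-reversal}. Auxiliary notation is local to each subsection.

\section{Weighted moments under heavy tails}\label{ec-weights}
\subsection{Moments and temporal dependence}
The recursion $A_l=\Phi_l-\sum_{j<l}A_jΦ_{l-j}$ gives $\|A\|\le C$. Let $\mathbf A$ be the companion matrix. For $m\ge2p$, each block of $\mathbf A^m$ is a sum of at most $p$ products $\Phi_kA_l$ with $k\ge m-2p$. Hence $\|\mathbf A^m\|\le Ca^m$.

Given $Y_{t-p}$, the map from the last $p$ innovations to $Y_t$ is affine, and its linear part has a bounded inverse. Conditionally on the radii and $Y_{t-p}$, the vector $Y_t$ is therefore Gaussian with
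\begin{equation}\label{eq-state}
\operatorname{Cov}(Y_t\mid\text{radii},Y_{t-p})\succeq c\min_{0\le l<p}R_{t-l}^2\,I .
\end{equation}
Subadditivity of $|\cdot|^\delta$ gives, for unit $v$,
\begin{equation}\label{eq-frac}
E|v'y_t|^\delta+Es_t^{\delta/2}+EU_t^{\delta/2}\le C .
\end{equation}

\begin{lemma}[Weighted averages]\label{lem-weights}
Let $K\ge16$, let $g_t$ be a weight, let $u,v$ be unit vectors and let $0\le h,h'\le H+p$.
\begin{enumerate}
\item[(a)] $E[g_t|v'y_{t-h}|^8]\le C$ and $Eg_t\ge c$. Moreover, $E[g_tY_{t-1}Y_{t-1}']\succeq cI$ and $E[g_t\varepsilon_t\varepsilon_t']\succeq cI$.
\item[(b)] If $f_t=g_t$ or $f_t=g_t(u'y_{t-h})(v'y_{t-h'})$, then $\Var(n^{-1}\sum_{t=1}^nf_t)\le C/n$.
\item[(c)] At most $T$ segments of the path, separated by gaps of length $N$, are jointly within total variation $o(1)$ of independent segments.
\end{enumerate}
The same bounds hold with window $N-1$.
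\end{lemma}
\begin{proof}
\textit{Moments.} For $x>0$ and any vector $b$, a Gaussian integral gives
\begin{equation}\label{eq-tilt}
E[e^{-x\|b+\varepsilon_t\|^2/K}\mid R_t]\le\Big(1+\frac{2xR_t^2}{MK}\Big)^{-K/2}\le\Big(1+\frac{xR_t^2}{8M}\Big)^{-8}.
\end{equation}
Since $g_t\le\exp(-ca^ks_{t-k})$, it follows that $E[g_tR_{t-k}^{16}]\le Ca^{-8k}$ for $k\le N$. Write
\[
y_{t-h}=\sum_{k=h}^{N-p}\Phi_{k-h}\varepsilon_{t-k}+\text{remainder}.
\]
The remainder has norm at most $Ca^N\|Y_{t-N+p-1}\|\le C(Ka^NU_t)^{1/2}$. This is bounded in $L^8(g_t\,dP)$, because $Ka^N\le C$. The variable $v'\Phi_{k-h}\varepsilon_{t-k}$ is $R_{t-k}$ times a normal variable with standard deviation at most $Ca^k$. By Cauchy--Schwarz, its $L^8(g_t\,dP)$ norm is at most $Ca^{k/2}$. Summing over $k$ proves the upper bound.

By \eqref{eq-state}, $P(|v'Y_{t-1}|\ge c)\ge c$ for unit $v\in\mathbb R^{pK}$. The same holds for unit projections of $\varepsilon_t$. By \eqref{eq-frac}, these events keep at least half their probability after intersection with $\{U_t\le C\}$, for large $C$. On that set $g_t\ge c$, which proves the lower bounds.

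\textit{Variances.} Let stars denote the process in which all innovations up to date 0 are replaced by independent copies. For every integer $s$,
\[
E|v'(y_s-y_s^*)|^\delta+E(\|y_s-y_s^*\|/\sqrt K)^\delta\le C\min(1,a^{\delta s})\le Ca^{\delta s/4}.
\]
The function $e^{-x^2}$ is Lipschitz and $\sqrt{Q_t}$ is a seminorm. Thus
\begin{equation}\label{eq-lip}
|g_t-g_t^*|\le C\sum_{k=0}^Na^{k/2}\|y_{t-k}-y_{t-k}^*\|/\sqrt K,
\end{equation}
and $E|g_t-g_t^*|^\delta\le Ca^{\delta t/4}$. H\"older's inequality and \eqref{eq-frac} give $E|f_t-f_t^*|^{\delta/3}\le Ca^{\delta t/12}$. Part (a) bounds $f_t$ in $L^4$, so interpolation makes $\|f_t-f_t^*\|_{L^2}$ decay geometrically. Because $f_t^*$ is independent of $f_0$, we have $|\operatorname{Cov}(f_0,f_t)|\le C\|f_t-f_t^*\|_{L^2}$. The covariances are summable.

\textit{Separated segments.} Start two chains from independent stationary states and give them the same radii. Except with probability $Ce^{-cN}$, some $p$ consecutive radii between dates $N/2$ and $N$ are at least the median of $G$. Use common innovations before the first such run. At its end, the two states are conditionally Gaussian with a common covariance that is at least $cI$, by \eqref{eq-state}. Their means differ by at most $Ca^{N/2}\|Y_0-Y_0^*\|$. The expected total variation distance between the two subsequent paths is therefore at most
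\[
Ce^{-cN}+C(a^{N/2}\sqrt K)^\delta=o(1/T).
\]
By the Markov property, this bounds the cost of making the future independent of the past across one gap. Sum over the gaps.
\end{proof}

\subsection{Weighted regression}
\begin{proof}[Proof of Proposition~\ref{prop-contract}]
Put $e=\err(A^\circ,\Omega^\circ)\le C$ and $R=R_t$. The scalar $\gamma^\circ$ attaining the minimum in $e$ lies in $[c,C]$: outside such an interval, $\Omega^\circ-\gamma\Omega$ is definite and its norm can be reduced.

Condition on $R$ and the past. Multiplying the Gaussian density of $\varepsilon_t$ by $g_t$ gives $\widetilde g=E[g_t\mid R,\text{past}]$ times the $N(b_R,\Sigma_R)$ density, where
\[
\Sigma_R=\Big(R^{-2}\Omega^{-1}+\frac2K(\Omega^\circ)^{-1}\Big)^{-1},\qquad
b_R=-\frac2K\Sigma_R(\Omega^\circ)^{-1}(A-A^\circ)Y_{t-1}.
\]
We have $\|\Sigma_R\|\le MR^2$, and the resolvent identity gives
\[
\Sigma_R=\Big(R^{-2}+\frac2{\gamma^\circ K}\Big)^{-1}\Omega+O(R^4e/K).
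\]
By \eqref{eq-tilt}, $(1+R^4)\widetilde g\le Cg^-$, where $g^-=\exp(-\sum_{k=1}^Na^ks_{t-k})$ is a weight at date $t-1$. The radius $R$ is independent of the past. Lemma~\ref{lem-weights}(a), applied conditionally on $R$, gives
\[
E[g_t\varepsilon_tY_{t-1}']=E[\widetilde gb_RY_{t-1}']=O(e/K),\qquad E[\widetilde gb_Rb_R']=O(e^2/K^2).
\]
Hence $E[g_t\varepsilon_t\varepsilon_t']=\gamma\Omega+O(e/K)$ for a scalar $\gamma$. The same lemma gives $\gamma\in[c,C]$ and $cI\preceq\Gamma\preceq CI$. The claim follows from
\[
A^+-A=E[g_t\varepsilon_tY_{t-1}']\Gamma^{-1},\qquad
\Omega^+=E[g_t\varepsilon_t\varepsilon_t']-(A^+-A)\Gamma(A^+-A)'.\qedhere
\]
\end{proof}

\subsection{The contrast between two weights}
\begin{proof}[Proof of Proposition~\ref{prop-contrast}]
\textit{The cross-section reveals the scale.} Given the radii, $y_t$ is centered Gaussian with covariance $V_t=\sum_kR_{t-k}^2\Phi_k\Omega\Phi_k'$. The conditional mean of $s_t$ is
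\[
S_t=\sum_{k\ge0}c_kR_{t-k}^2,\qquad c_k=K^{-1}\tr(\Phi_k\Omega\Phi_k'),
\]
where $c_0\ge1/M$ and $0\le c_k\le Ca^{2k}$. Its conditional variance is at most $2\|V_t\|^2/K$. Thus $E|s_t-S_t|^{\delta/2}\le CK^{-\delta/4}$.

Define $\bar g^{(j)}$ by replacing $s$ with $S$ and $N$ with infinity in $g_t^{(j)}$. Then $E|g_t^{(j)}-\bar g^{(j)}|\to0$, and
\[
\bar g^{(j)}=\prod_{k\ge0}e^{-\alpha_{jk}R_{t-k}^2},\qquad
\alpha_{jk}=\sum_{l=0}^k(j+\beta\mathbf 1\{l>H\})a^lc_{k-l}\ge a^k/M .
\]
Let $\zeta=(u'y_{t-H+h})(v'y_{t-H})$ for unit $u,v$. Its conditional second moment is at most $C(\sum_ka^{2k}R_{t-k}^2)^2$, so $E[\bar g^{(j)}\zeta^2]\le C$. Lemma~\ref{lem-weights}(a) gives the same bound with $g_t^{(j)}$. By Cauchy--Schwarz,
\[
E\big[|g_t^{(j)}-\bar g^{(j)}|\,|\zeta|\big]\le C\big(E|g_t^{(j)}-\bar g^{(j)}|\big)^{1/2}\to0 .
\]
Replacing the weights by $\bar g^{(j)}$ therefore changes $D_h$ by $o(1)$.

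\textit{Independent tilted radii.} Put $\mu(\alpha)=E[R^2e^{-\alpha R^2}]/Ee^{-\alpha R^2}$. Its derivative is minus the variance of $R^2$ under the tilted law. So $\mu$ decreases strictly to a finite limit $\mu(\infty)$, and $\mu(\alpha)\le C(1+1/\alpha)$. Because $\bar g^{(j)}$ is a product over independent radii,
\[
D_h=\sum_{k\ge0}\{\mu(\alpha_{1,H+k})-\mu(\alpha_{2,H+k})\}\Phi_{h+k}\Omega\Phi_k'+o(1).
\]
For $k=0$, we have $\alpha_{2H}=2\alpha_{1H}$. The number $\alpha_{1H}$ does not involve $\beta$ and lies in a fixed compact subset of $(0,\infty)$. This term equals $\gamma\Phi_h\Omega$ with $\gamma\in[\gamma_G,C]$.

For $k\ge1$, we have $\alpha_{2,H+k}\ge\alpha_{1,H+k}\ge\beta a^{H+k}/M$. These terms have total norm at most
\[
e_G(\beta)=C\sum_{k\ge1}a^{2k}\{\mu(\beta a^{H+k}/M)-\mu(\infty)\}.
\]
The $k$th summand is at most $Ca^k$ and tends to zero as $\beta\to\infty$. Dominated convergence completes the proof.
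\end{proof}

\section{Recovering shares from estimated responses}\label{ec-upper}
\subsection{Power sums}
\begin{lemma}[Stability of shares]\label{lem-stable}
Let $B$ and $\widetilde B$ be regular.
\begin{enumerate}
\item[(a)] If $\max_h\|B_h-\widetilde B_h\|\le b$, then $|F_r(B)-F_r(\widetilde B)|\le C(K^{(1/r-1/2)_+}b)^{\min(r,1)}$.
\item[(b)] Let $r>2$. Estimates of the first rows of the $B_h$ and the diagonal of $B_0$, with entrywise error at most a small $\lambda$, determine $F_r(B)$ within $C\lambda^{1-2/r}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The two response vectors of recipient 1 differ by at most $Cb$ in Euclidean norm, hence by at most $CK^{(1/r-1/2)_+}b$ in $\ell_r$. Own impact keeps both denominators above $c$. For $r\ge1$, apply the triangle inequality to the ratio of norms $F_r^{1/r}$. For $r<1$, use $\big||x|^r-|y|^r\big|\le|x-y|^r$.

For (b), set to zero each estimated row entry of magnitude at most $2\lambda$. An entry with true value $\theta_j$ then has error at most $3\min(\lambda,|\theta_j|)$. Since $\sum_j\theta_j^2\le C$, the $\ell_r$ error is at most $C\lambda^{1-2/r}$. The estimated diagonal adds $C\lambda$.
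\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-shares}]
\textit{Preliminary estimates.} Split the first $N$ copies into $k=\lceil24\log T\rceil$ equal groups, discarding any remainder, and take entrywise medians of the group means. Put $\lambda=\tau\sqrt{8k}$. By Chebyshev's inequality, a group mean errs by more than $\lambda$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}\le T^{-3}$. With probability tending to one, all first-row and diagonal entries are therefore within $\lambda$ of their means. Condition on the first $N$ copies and on this event.

Lemma~\ref{lem-stable}(b) settles $r>2$. For $r\le2$, the own sum is already estimated consistently. The factors $w_j=(B_0)_{jj}^{-r/2}$ have estimates $\widehat w_j$ with uniformly vanishing relative error. Fix $h$ and put $\theta_j=(B_h)_{1j}$. It suffices to estimate $\sum_{j\ne1}\widehat w_j|\theta_j|^r$ with error $o_p(1+\sum_j|\theta_j|^r)$.

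\textit{Unbiased polynomials.} Let $W^{(1)},\ldots,W^{(N)}$ be the first rows of the remaining copies of $X_h$. Their covariance $\Sigma$ has norm at most $N\tau^2$. For a polynomial $P$ of degree $d\le N$, form $\widehat P_j$ by replacing each $x^m$ with the average product of $m$ distinct observations $W_j^{(l)}$. Expanding around $\theta_j$ gives
\[
\widehat P_j=P(\theta_j)+\sum_{m=1}^d\frac{P^{(m)}(\theta_j)}{m!}\,\mathcal U_{jm},
\]
where $\mathcal U_{jm}$ is the same average for the centered observations. Different orders are uncorrelated, and $\operatorname{Cov}(\mathcal U_{jm},\mathcal U_{lm})=\Sigma_{jl}^m/\binom Nm$. The matrix $(\Sigma_{jl}^m)$ is a principal submatrix of $\Sigma^{\otimes m}$, so its norm is at most $(N\tau^2)^m$. Since $\binom Nm\ge(N/m)^m$, every index set $J$ satisfies
\begin{equation}\label{eq-ustat}
\Var\Big(\sum_{j\in J}\widehat w_j\widehat P_j\Big)\le C\sum_{m=1}^d(m\tau^2)^m\sum_{j\in J}\Big(\frac{P^{(m)}(\theta_j)}{m!}\Big)^2.
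\end{equation}
For $r=2$, take $P(x)=x^2$. The variance is at most $C(\tau^2+K\tau^4)\to0$.

\textit{Large entries when $r<2$.} If the preliminary estimate exceeds $2\lambda$ in magnitude, then $|\theta_j|>\lambda$. Use the sample mean $\bar W_j$. The inequality $\big||1+x|^r-1\big|\le C(|x|+x^2)$ gives
\[
E\big||\bar W_j|^r-|\theta_j|^r\big|\le C|\theta_j|^r\tau/\lambda\le C|\theta_j|^r/\sqrt{\log T}.
\]

\textit{Small entries when $r<2$.} The remaining entries satisfy $|\theta_j|\le3\lambda$. Put $d=\lfloor r\log T/10\rfloor$. We use two classical facts \citep{devore1993}. By Jackson's theorem, some polynomial $P_0$ of degree at most $d$ is within $Cd^{-r}$ of $|x|^r$ on $[-1,1]$. By Bernstein's lemma, a polynomial of degree $d$ bounded by $C$ on $[-1,1]$ is bounded by $C5^d$ on the complex disk $|z|\le2$. Cauchy's estimate then gives $|P_0^{(m)}(x)|/m!\le C5^d$ on $[-1,1]$.

Take $P(x)=(3\lambda)^rP_0(x/3\lambda)$. The total bias is at most
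\[
CK(\lambda/d)^r\le CK(T\log T)^{-r/2}\to0.
\]
Because $d\tau^2/(3\lambda)^2\le1/2$ and $25^d\le T^{r/3}$, the variance in \eqref{eq-ustat} is at most
\[
CK\lambda^{2r}25^d\le C(\log T)^{3r/2}T^{-r/6}\to0 .
\]
Forming the ratio and clipping it to $[0,1]$ gives convergence in mean.
\end{proof}

\subsection{Sufficiency of the dimension conditions}
\begin{proof}[Proof of sufficiency in Theorem~\ref{thm-main}]
Except in the case treated by exponential bounds below, $K\le T^2$ and each sample moment uses a fresh segment of the path. Lemma~\ref{lem-weights}(c) lets us treat the segments as independent. Put $n=\lfloor cT/N\rfloor$ with $c$ small.

\textit{Products.} For independent matrices with inner dimension at most $pK$,
\begin{equation}\label{eq-product}
\var(X_1X_2)\le\|EX_2\|^2\var(X_1)+\{\|EX_1\|^2+pK\var(X_1)\}\var(X_2).
\end{equation}
To see this, expand both factors around their means. The three centered terms are uncorrelated, and $E\|(X_2-EX_2)v\|^2\le pK\var(X_2)$ for unit $v$.

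\textit{Inverses.} Fix a pilot and a constant $\vartheta>0$ with $\|I-\vartheta\Gamma\|\le\kappa<1$. For $l=1,\ldots,m$, let $\widehat\Gamma_l$ average $\lceil n/l^2\rceil$ terms. Define
\[
J_{m+1}=I,\qquad J_l=I+(I-\vartheta\widehat\Gamma_l)J_{l+1}.
\]
Then $\|EJ_l\|\le C$ and $E\vartheta J_1=\Gamma^{-1}+O(\kappa^m)$. Lemma~\ref{lem-weights}(b) and \eqref{eq-product} give
\begin{equation}\label{eq-horner}
\var(J_l)\le(\kappa^2+CKl^2/n)\var(J_{l+1})+Cl^2/n .
\end{equation}
For $m\le N$, this construction uses $O(n+N^2)$ observations, including windows and gaps.

The matrix $\Phi_h(A^+)\Omega^+$ is a fixed polynomial in $\Gamma^{-1}$, $\Delta$, $\Delta'$, $\Lambda$ and block selectors. Replace every occurrence of an unknown factor by an independent estimate, and call the result $X_h$. The $2N$ copies required by Proposition~\ref{prop-shares} fit in half the sample. By Proposition~\ref{prop-contract}, their means satisfy
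\begin{equation}\label{eq-bias}
\|EX_h-\gamma\Phi_h\Omega\|\le b:=C\{K^{-1}\err(A^\circ,\Omega^\circ)+\kappa^m\},\qquad\gamma\in[c,C].
\end{equation}

\textit{Powers $r<2$.} Take $m=N$, so that $\kappa^m$ is smaller than every power of $1/K$. Here $KN^2/n\to0$, so the multiplier in \eqref{eq-horner} stays below a constant less than one. Hence $\var(J_1)\le C/n$, and \eqref{eq-product} gives $\var(X_h)\le C/n$. Proposition~\ref{prop-shares} applies with $\tau^2=C/T$. By Lemma~\ref{lem-stable}(a), it remains to arrange that $K^{1/r-1/2}b\to0$.

For $r\ge1$, the pilot $(0,I)$ gives $b=O(1/K)$, which suffices. For $r<1$, sample versions of $\Gamma,\Delta,\Lambda$ based on $cT$ terms have Frobenius error $O_p(K/\sqrt T)=o_p(1)$. Starting from $(0,I)$, run the sample weighted regression $\lceil1/r\rceil$ times on fresh segments of the other half of the sample. Proposition~\ref{prop-contract} gives a pilot with error $O_p(K^{-1/r}+K/\sqrt T)$. Conditioning on this pilot,
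\[
K^{1/r-1/2}b=O_p(K^{-3/2}+K^{1/r-1/2}T^{-1/2}).
\]
When $K\ge\log T$, the last term vanishes because $K^{1/r}=o(\sqrt{T\log T})$. When $K<\log T$, it vanishes trivially.

\textit{Powers $r\ge2$ with $K\le T^{1+o(1)}$.} Use the pilot $(0,I)$ and a fixed large $m$. Equations \eqref{eq-product} and \eqref{eq-horner} give
\[
\var(X_h)\le C_m(1+K/n)^{C_m}/n=T^{-1+o(1)}.
\]
Proposition~\ref{prop-shares} applies. By \eqref{eq-bias} and Lemma~\ref{lem-stable}(a), the limiting error is at most $C\kappa^m$, which can be made arbitrarily small.

\textit{Power $r=2$ with nondegenerate $G$.} Fix a large $\beta$. The matrix $Eg_t^{(1)}Eg_t^{(2)}D_h$ is a difference of two products, each of a scalar moment and a matrix moment. Replace the four moments by independent averages of $n$ terms. The scalar averages lie in $[0,1]$, so Lemma~\ref{lem-weights}(b) gives an unbiased $X_h$ with $\var(X_h)\le C/n$. When $K=o(T^2)$, Proposition~\ref{prop-shares} estimates $F_2(D)$ consistently. Proposition~\ref{prop-contrast} and Lemma~\ref{lem-stable}(a) bound the limiting error by $Ce_G(\beta)/\gamma_G$, which can be made arbitrarily small.

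\textit{Powers $r>2$ with nondegenerate $G$.} Fix a large $\beta$ and a small $\lambda$. By Lemma~\ref{lem-stable} and Proposition~\ref{prop-contrast}, it suffices to estimate $O(K)$ entries of the $D_h$ within $\lambda$.

Consider a moment involving coordinates $i$ and $j$. Clip both coordinates at $\pm L$. By Lemma~\ref{lem-weights}(a), the expectation changes by at most $C/L$. Next cut the weight's window at a fixed length $n_0$. By \eqref{eq-frac}, the further change is at most $CL^2a^{n_0\delta/2}$. Choose $L$ and then $n_0$ so that both changes are small relative to $\lambda$. Let $f_t$ be the resulting bounded summand, or the shortened weight alone.

Replace $\varepsilon_s$ by an independent copy, call the difference $\Xi_s$, and put
\[
\xi_s=\|\Xi_s\|/\sqrt K+\sum_{k\ge0}a^{-k/2}\big(|(\Phi_k\Xi_s)_i|+|(\Phi_k\Xi_s)_j|\big).
\]
Then $E\xi_s^\delta\le C$. As in \eqref{eq-lip}, $f_t$ changes by at most $C\min(1,a^{(t-s)/2}\xi_s)$ for $t\ge s$, and it does not change for $t<s$. Thus $\sum_tf_t$ changes by at most $C\log(2+\xi_s)$. Replacing all innovations up to date 0 gives the same bound with $\sum_{s\le0}a^{|s|/2}\xi_s$ in place of $\xi_s$.

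By Jensen's inequality, the $T+1$ Doob martingale differences of $\sum_tf_t$ have uniformly bounded conditional exponential moments. Bernstein's martingale inequality bounds the probability of any fixed deviation of the time average by $2e^{-cT}$. A union bound proves the claim when $\log K=o(T)$.

\textit{Unknown mixing law.} For an integer $\iota$, let $\mathcal G_\iota$ contain the laws with $ER^{1/\iota}\le2$ and $P(R\ge1/\iota)\ge3/4$. In the last two cases, take $\beta=\iota$ and also require $\gamma_G\ge1/\iota$ and $e_G(\iota)\le\gamma_G/(4M)$. Each relevant $G$ belongs to $\mathcal G_\iota$ for all large $\iota$. All constants and limits above are uniform over $\mathcal G_\iota$.

Choose the fixed tuning parameters so that their contribution to the error is at most $1/\iota$ on $\mathcal G_\iota$, apart from the term $Ce_G(\iota)/\gamma_G$. Now let $\iota$ increase sufficiently slowly with $T$. For each fixed $G$, all error terms vanish.
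\end{proof}

\section{Indistinguishable networks}\label{ec-lower}
We use the following standard bound. Suppose two priors give $\mathcal P_K$ probability tending to one, and the target converges in probability to $f_0$ under one and to $f_1$ under the other. If the total variation distance between the data laws has limit superior $v$, the minimax error has limit inferior at least $|f_0-f_1|(1-v)/2$. Conditioning the priors on $\mathcal P_K$ does not affect these limits.

When a condition in Table~\ref{tbl-main} fails, we pass to a subsequence on which it fails by a fixed margin. Markets not mentioned in a construction have identity scatter and no links. Sections~\ref{ec-small} and~\ref{ec-hidden} use $A=0$. There we may reveal the radii and divide by them, which reduces every $G$ to the Gaussian case.

\subsection{Many small sources}\label{ec-small}
The next lemma combines the classical periodization of a characteristic function \citep[Chapter~XV]{feller1971} with a change of measure like that of \citet{wu2016}.

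\begin{lemma}[Matched laws with different amplitudes]\label{lem-laws}
For $0<r<2$ and $L>1$, there are symmetric laws $\mu_0,\mu_1$ with all moments finite whose characteristic functions agree on $[-1,1]$. Their $r$th absolute moments satisfy $m_1>Lm_0>0$.
\end{lemma}
\begin{proof}
Let $f$ be the square of the Fourier transform of a nonzero, nonnegative, even smooth function supported in $[-1/2,1/2]$. Then $f$ is a nonnegative Schwartz function with $f(0)>0$. The real function $\varphi(\omega)=\int f(x)e^{i\omega x}dx$ vanishes for $|\omega|\ge1$.

For $0<z\le\pi/2$, put $x_k=z+\pi k$. Poisson summation gives
\[
\pi\sum_{k\in\mathbb Z}f(x_k)e^{i\omega x_k}=\sum_{l\in\mathbb Z}\varphi(\omega-2l)e^{2ilz}=\varphi(\omega),\qquad|\omega|\le1.
\]
Define the finite nonzero measure
\[
\nu_z=\frac\pi2\sum_kf(x_k)x_k^{-2}(\delta_{x_k}+\delta_{-x_k}).
\]
The function $\int(1-\cos\omega x)\,\nu_z(dx)$ and its derivative vanish at zero. Its second derivative is $\varphi$ on $[-1,1]$. On that interval it is therefore independent of $z$.

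On the other hand, $\int|x|^r\nu_z(dx)\ge\pi f(z)z^{r-2}\to\infty$ as $z\to0$. Take $z$ small. Multiply $\nu_{\pi/2}$ and $\nu_z$ by one small constant, and complete each to a probability law with an atom at zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-reversal} and of necessity for $r<2$]
\textit{Construction.} Put $\sigma^2=C_0T\log T$ and $k=\lfloor\kappa\sigma^r\rfloor$, with constants $C_0,\kappa$ chosen below. Take $J$ independent groups of $2k$ markets, where $2kJ\le K$ and $J$ is at most polynomial in $T$. Recipient 1 belongs to the first group. Each group has scatter
\[
\begin{pmatrix}I&\Theta'\\ \Theta&I+\Theta\Theta'\end{pmatrix}.
\]
Under prior $b\in\{0,1\}$, the entries of $\sigma\Theta$ are iid with law $\mu_b$.

Fix a small $\epsilon>0$. With probability tending to one, all entries of $\sigma\Theta$ in all groups have magnitude at most $T^\epsilon$. Conditionally, they remain independent and symmetric. A $k\times k$ matrix with independent centered entries bounded by one has norm at most $C\sqrt k$, except with probability $2e^{-k}$ \citep[Theorem~4.4.5]{vershynin2018}. Hence, simultaneously in all groups, $\|\Theta\|\le CT^\epsilon\sqrt k/\sigma\to0$. It follows that $\|\Omega-I\|\to0$ and $\max_iF_{2,i}\to0$ in probability.

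\textit{Shares.} With $A=0$, the odds $F_{r,i}/(1-F_{r,i})$ equal the sum of the $r$th powers of recipient $i$'s absolute correlations with other markets. For a grouped recipient, the entries of $\Theta$ contribute $\kappa m_b+o_p(1)$, by the law of large numbers. The off-diagonal entries in a row of $\Theta\Theta'$ have expected power sum at most
\[
Ck(k/\sigma^4)^{r/2}\le C\kappa(k/\sigma^2)^{r/2}\to0 .
\]
Each grouped share, and their average, therefore converges in mean to $\kappa m_b/(1+\kappa m_b)$.

\textit{Indistinguishability.} Condition on the $T\times k$ data matrix $\mathbf Z$ of the first half of each group. Since $k=o(T)$, all these matrices satisfy $\mathbf Z'\mathbf Z\preceq2TI$ with probability tending to one. The least-squares estimates of the rows of $\Theta$ are sufficient. Their errors are independent Gaussian vectors with covariance $(\mathbf Z'\mathbf Z)^{-1}\succeq I/(2T)$. The data can thus be simulated from observations of the entries of $\Theta$ with independent $N(0,1/(2T))$ errors.

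Multiply one such observation by $\sqrt{2T}$ and call its density $q_b$. The characteristic functions of $q_0$ and $q_1$ agree for $\omega^2\le C_0\log T/2$, and both are bounded by $e^{-\omega^2/2}$. Fourier inversion gives $\sup|q_0-q_1|\le T^{-C_0/4}$. Both densities have bounded variance. Splitting the integral at $|x|=T^{C_0/12}$ gives
\[
\int|q_0-q_1|\le CT^{-C_0/6}.
\]
For large $C_0$, the sum over the $Jk^2$ entries tends to zero.

\textit{Choice of constants.} If $K\ge c(T\log T)^{r/2}$, take $J=1$ and $\kappa$ small. The limiting shares differ, which proves necessity.

If $K/(T\log T)^{r/2}\to\infty$, every fixed $\kappa$ is allowed. Take $m_1>\eta^{-2}m_0$ and $\kappa=\eta/m_0$. The limiting shares are then below $\eta$ and above $1-\eta$. Letting $\eta\to0$ gives $\mathcal R_r\to1/2$.

For total connectedness, take $J=\lfloor K/2k\rfloor$. The groups cover at least half the markets in the first case and a fraction tending to one in the second. Sufficiency follows by averaging the recipient estimators.
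\end{proof}

\subsection{Hidden contemporaneous sources}\label{ec-hidden}
\begin{proof}[Proof of necessity for $r\ge2$ and nondegenerate $G$]
Compare $\Omega=I$ with $\Omega=(I+\theta e_1')(I+\theta e_1')'$, where $\theta_1=0$ and $\|\theta\|=b$ is a small constant. Condition on the observations of market 1, and let $S$ be their sum of squares. With probability tending to one, $S\le2T$. For independent prior draws $\theta,\widetilde\theta$, the conditional $\chi^2$ divergence is $E\exp(S\theta'\widetilde\theta)-1$.

If $r=2$ and $K>k=\lfloor cT^2\rfloor$, give $k$ coordinates of $\theta$ independent uniform signs and magnitude $b/\sqrt k$. The divergence is at most $\exp(2b^4T^2/k)-1$, which is below one for small $b$. The external odds tend to $b^2$.

If $r>2$ and $\log K\ge cT$, take $\theta=be_j$ with $j\ne1$ uniform. The divergence is at most $e^{2b^2T}/(K-1)$, which tends to zero for small $b$. The external odds are $(b^2/(1+b^2))^{r/2}$.

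In both cases the odds under $\Omega=I$ are zero, so consistency fails.
\end{proof}

\subsection{Unknown Gaussian dynamics}
The recipient's own response involves a residual variance. \citet{verzelen2018} and \citet{kong2018} show that such a variance cannot be recovered from far fewer observations than regressors. We give a direct proof for our parameter class, using the erasure comparison of \citet{polyanskiy2020}.

\begin{proof}[Proof of necessity for $r\ge2$ and degenerate $G$]
\textit{Construction.} Rescale so that $R_t=1$, and suppose $K-2\ge d=\lfloor T^{1+\alpha}\rfloor$ with $\alpha>0$. Fix an integer $q>1+2/\alpha$ and a small $\epsilon>0$. Index $\mathbb R^q$ by $k=0,\ldots,q-1$ and put $\Psi=\epsilon\operatorname{diag}(0,\ldots,q-1)$.

Let $c_+$ have coordinates $\{\epsilon\binom{q-1}k\}^{1/2}$ at even $k$ and zero elsewhere. Define $c_-$ likewise at odd $k$. The binomial formula gives
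\begin{gather}
c_+'\Psi^mc_+=c_-'\Psi^mc_-,\qquad0\le m\le q-2,\label{eq-match}\\
c_+'(qI+\Psi)^{-1}c_+-c_-'(qI+\Psi)^{-1}c_-=\int_0^\infty e^{-qx}(1-e^{-\epsilon x})^{q-1}dx>0.\label{eq-gap}
\end{gather}
Draw a $d\times q$ matrix $W$ with independent rows $w_j$, uniform on the sphere of radius $d^{-1/2}$. Then $W'W\to I/q$ in probability. For $c=c_\pm$ and independent standard Gaussian $v_t,\zeta_t\in\mathbb R$, $\eta_t\in\mathbb R^q$, $\xi_t\in\mathbb R^d$, set
\[
z_t=cv_t+\Psi^{1/2}\eta_t,\qquad u_t=Wz_t+\xi_t,\qquad y_t=(v_{t-1},\ bv_{t-1}+\zeta_t,\ u_t')'.
\]
Take $b=0$ if $r=2$ and $H\ge2$. Otherwise take $b>0$ small.

\textit{Shares.} Given $W$, write $E[v_t\mid u_t]=\beta'u_t$ and $\varepsilon_{1t}=v_{t-1}-\beta'u_{t-1}$. Then $y_t$ is a Gaussian VAR(1) with iid innovations $(\varepsilon_{1t},b\varepsilon_{1t}+\zeta_t,u_t')'$ and $A_1^2=0$. For small $\epsilon$ and $b$, it belongs to $\mathcal P_K$ with probability tending to one, and $\operatorname{Cov}(z_t)\preceq I/4$. The residual variance is
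\[
\{1+c'W'(I+W\Psi W')^{-1}Wc\}^{-1}\longrightarrow\sigma_\pm^2=\{1+c_\pm'(qI+\Psi)^{-1}c_\pm\}^{-1}.
\]
The two limits differ by \eqref{eq-gap}.

After impact, the only nonzero responses of recipient 1 are $(Wc)_j\{1+O(1/d)\}$ at horizon one. Their squares sum to $\|c\|^2/q+o_p(1)$, and their $r$th powers have a vanishing sum when $r>2$. The external odds therefore converge to
\[
\frac{\|c_\pm\|^2}{q\sigma_\pm^2}\quad(b=0),\qquad\qquad
\Big(\frac{b^2\sigma_\pm^2}{1+b^2\sigma_\pm^2}\Big)^{r/2}\quad(b>0).
\]
Since $\|c_+\|=\|c_-\|$, the limits differ. It remains to show that the two laws of $(v_t,u_t)_{t=0}^T$ merge in total variation.

\textit{Reduction to binary signals.} Put $n=T+1$, $\ell=\log T$ and $\lambda=\ell/\sqrt d$. For an entry $e=(t,j)$, let
\[
\theta_e=w_j'z_t,\qquad\bar\theta_e=\theta_e\mathbf 1\{\|z_t\|\le\ell\}.
\]
Then $|\bar\theta_e|\le\lambda$, and the two arrays agree with probability tending to one. Let $\phi$ be the standard normal density and $\psi(x)=x\mathbf 1\{|x|\le1/(2\lambda)\}$. For $|\theta|\le\lambda$, the $\chi^2$ divergence of $N(\theta,1)$ from the density $\phi(1+\theta\psi)$ is at most
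\[
4(e^{\theta^2}-1-\theta^2)+4\theta^2\int_{|x|>1/(2\lambda)}x^2\phi(x)\,dx\le C\lambda^4 .
\]
Since $nd\lambda^4\to0$, we may give each $u_e$ the conditional density $\phi(1+\bar\theta_e\psi)$, at total variation cost $o(1)$. Equivalently, draw conditionally independent signs $s_e$ with means $\bar\theta_e/\lambda$, and then draw $u_e$ from $\phi(1+s_e\lambda\psi)$.

\textit{Comparison with erasures.} Let $B=\pm1$ be a uniform label for the prior. For an observation $O$, put $\mathcal I(O)=E[E(B\mid O)^2]$. The total variation distance between the two laws of $O$ is $\mathrm{TV}(O)=E|E(B\mid O)|$. Hence $\mathrm{TV}(O)^2\le\mathcal I(O)\le\mathrm{TV}(O)$.

If a sign $s_e$ has mean $m$, Bayes' formula gives
\[
\Var\{E(s_e\mid u_e)\}=(1-m^2)^2\lambda^2\int\frac{\psi^2\phi}{1+m\lambda\psi}\le\rho\Var(s_e),\qquad\rho=2\lambda^2.
\]
Let $O$ collect $(v_t)$ and observations of the other entries. Given $s_e$, the variable $u_e$ is independent of $(B,O)$. Also, $E(B\mid O,s_e)$ is affine in $s_e$. Applying the last display conditionally on $O$ yields
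\[
\mathcal I(O,u_e)\le(1-\rho)\,\mathcal I(O)+\rho\,\mathcal I(O,s_e).
\]
Thus $\mathcal I$ cannot decrease when we replace $u_e$ by an observation that reveals $s_e$ with probability $\rho$ and nothing otherwise. Do this for each entry in turn. If $\mathcal S$ contains each entry independently with probability $\rho$, then
\begin{equation}\label{eq-erasure}
\mathrm{TV}(v,u)^2\le E_{\mathcal S}\,\mathrm{TV}(v,s_{\mathcal S}).
\end{equation}

\textit{Matching on small trees.} View $\mathcal S$ as a bipartite graph between dates and sources. For large $T$, $nd\rho^2=4n\ell^4/d\le T^{-\alpha/2}$. The expected number of cycles is at most $\sum_{k\ge2}(nd\rho^2)^k\to0$. The expected number of paths with $q$ sources and $q+1$ dates is at most $n(nd\rho^2)^q\to0$. Call $\mathcal S$ good if it has neither a cycle nor such a path.

For good $\mathcal S$ and $\mathcal S'\subset\mathcal S$, we claim that $E[\prod_{e\in\mathcal S'}\theta_e\mid v]$ is the same under both priors. By spherical symmetry, integrating over $w_j$ gives zero if source $j$ has odd degree. Otherwise it gives a constant times a sum over pairings of the edges at $j$, each pair contributing an inner product $z_t'z_{t'}$.

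Next integrate over $\eta_t$ by Wick's formula. Each edge at date $t$ is either paired with another, contributing $\Psi$, or left single, contributing $cv_t$. Because the graph is a forest, these pairings split $\mathcal S'$ into paths that begin and end at dates. A path from $t$ to $t'$ through $m+1$ sources contributes $v_tv_{t'}c'\Psi^mc$. Since $m\le q-2$, \eqref{eq-match} proves the claim.

\textit{Removing the truncation.} Given $v$, the probability of a sign pattern $s_{\mathcal S}$ is
\[
E\Big[\prod_{e\in\mathcal S}\frac{1+s_e\bar\theta_e/\lambda}2\ \Big|\ v\Big].
\]
Replacing $\bar\theta$ by $\theta$ gives a signed measure. By the claim, it is the same under both priors when $\mathcal S$ is good.

Let $\mathcal E$ be the event that some $\|z_t\|$ exceeds $\ell$. Because $\sum_{s=\pm1}|1+sx|/2=\max(1,|x|)$, the expected $\ell_1$ cost of the replacement is at most
\[
2E\Big[\mathbf 1_{\mathcal E}\prod_{e\in\mathcal S}\max(1,|\theta_e|/\lambda)\Big].
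\]
We have $|\theta_e|/\lambda\le\|z_t\|/\ell$ and $d\rho=2\ell^2$. Averaging over $\mathcal S$ therefore bounds the factor at date $t$ by $\exp\{2\ell(\|z_t\|-\ell)_+\}$. This equals one when $\|z_t\|\le\ell$ and is always at most $\exp(\|z_t\|^2/2)$. Since $Ee^{\|z_t\|^2}\le C$, the cost is at most
\[
2\{(1+Ce^{-\ell^2/2})^n-1\}\to0 .
\]
The right side of \eqref{eq-erasure} tends to zero. This completes the proof of Theorem~\ref{thm-main}.
\end{proof}

\end{document}
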